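# A Short Proof of the Quadratic Cost of Path-sampling for Regularly Varying Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchet and Liu (2007) proposed path-sampling to estimate the normalizing constants of a state-dependent importance sampler. They argued that, for the probability that the delay in a G/G/1 queue with regularly varying input exceeds $b$, good relative accuracy costs $O(b^2)$ variates. We give a short, self-contained proof, using a grid that is equally spaced within dyadic blocks. As in their analysis, the constant at the starting point is taken as known. For increments with negative mean and a regularly varying right tail of index $-\alpha$, the cost is $O(b^2)$ in probability for every $\alpha>1$, and in expectation when $\alpha>2$. Neither a density nor deterministic interarrival times are needed.

## 1 Introduction

Consider a random walk started at $0$ whose increments are distributed as $X$, with $EX<0$. The probability that it ever reaches a level $b$ is the tail of the stationary delay in a G/G/1 queue. Given a positive approximation $v(y)$ to this probability for a walk started at $y$, one can simulate a chain $Y$, with $Y_0=0$, from the kernel

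$$K_v(y,A)=\frac{E\big(v(y+X);\,y+X\in A\big)}{w(y)},\qquad w(y)=Ev(y+X).$$

With $T=\inf\{n:Y_n\ge b\}$, the importance sampling estimator is

$$Z_b=\prod_{i<T}\frac{w(Y_i)}{v(Y_{i+1})}.$$

Blanchet and Glynn (2008) showed that a suitable choice of $v$ makes $Z_b$ strongly efficient for heavy-tailed walks. Evaluating $Z_b$, however, requires $w$ at every state visited.

Blanchet and Liu (2007) estimate these values by path-sampling (Ogata (1989), Gelman and Meng (1998)), with $m$ draws in each cell of a grid. This produces an approximation $\hat Z_b$. Their main result is that, for regularly varying increments and known $w(0)$, roughly $O(mb^2)$ variates keep $|\log(\hat Z_b/Z_b)|$ below a fixed tolerance, except with probability $O(1/m)$. To our knowledge, theirs is the only earlier argument for this result. It has three ingredients:

- pointwise bounds on two moments of the score, derived from a regularly varying density;
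- a conditional variance bound for a grid with $O(T^2)$ points;
- the estimate $ET=O(b)$, quoted from Blanchet and Glynn (2008).

The last two need care. The variance bound fails on some paths (see Section 5). Dieker and Lagos (2017) pointed out that the estimate for $ET$ fails in general when the tail index $\alpha$ lies in $(1,2)$. Moreover, a bound on $ET$ does not control the mean of a cost of order $T^2$.

Our proof uses none of these three bounds. We integrate the second moment of the score over a dyadic block, where Fubini's theorem reduces it to a union bound. Both the variance and the cost then depend on a single count $S$. That count is $O(b)$ in probability because the one-step crossing probabilities along the path have total expectation at most one. This proves the result for all $\alpha>1$, with the cost measured in probability. One drift inequality then gives expected cost $O(mb^2)$ for $\alpha>2$. We make no claim about the expected cost when $\alpha\le2$.

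The estimator, and the decomposition of its error into independent cell errors, are those of Blanchet and Liu (2007), who leave the placement of the grid open. Our placement follows the familiar rule of sampling in proportion to the local standard deviation (Neyman (1934), Gelman and Meng (1998)). The union bound is the standard one for heavy-tailed sums (Feller (1971), Section VIII.8). Drift inequalities for the running time of such samplers appear in Blanchet and Glynn (2008) and Blanchet and Liu (2012).

Section 2 describes the sampler and Section 3 the path-sampling procedure. Section 4 states and proves the theorem. Section 5, which the proof does not use, discusses other grids.

## 2 The Approximating State-dependent Sampler

Assume that $EX=-\mu\in(-\infty,0)$ and that $\bar F(t)=P(X>t)$ is regularly varying with index $-\alpha$, where $\alpha>1$. This includes the case analyzed by Blanchet and Liu (2007), in which $X$ is a service time with a regularly varying density minus a constant $\tau$. Fix $a\in\mathbb R$, let $b\ge1$, and take their approximation

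$$v(y)=\min\Big(1,\ \frac1\mu\int_{b-y+a}^\infty\bar F(s)\,ds\Big).$$

It is convenient to measure position by $d(y)=1+b-y$, and we write $d_i=d(Y_i)$. Then $v(y)=G(d(y))$, where $G$ does not depend on $b$ and is the tail of a random variable $W$. This variable has a finite left endpoint $t_0$ and density $g(t)=\mu^{-1}\bar F(t-1+a)$ on $(t_0,\infty)$. Let $h=g/G$ be its hazard rate. Taking $W$ independent of $X$, we have

$$w(y)=P\big(X+W>d(y)\big).$$

Throughout, $X$ keeps its original law and $Y$ evolves under $K_v$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and the law of $X$. We write $\asymp$ for equality up to such constants.

We use two classical facts (Bingham, Goldie and Teugels (1987), Proposition 1.5.10 and Theorem 1.5.6). Karamata's theorem, $\int_t^\infty\bar F\sim t\bar F(t)/(\alpha-1)$, gives

$$G(t)\sim\frac{t\bar F(t)}{\mu(\alpha-1)}\qquad(t\to\infty).\tag{1}$$

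Potter's bound, needed only for the expected cost, gives for each fixed $\eta<\alpha-1$

$$G(t)\le C\,(s/t)^{\eta}\,G(s)\qquad(t\ge s\ge1).\tag{2}$$

By (1), the function $h$ is bounded on $\mathbb R$, and

$$G(2t)\asymp G(t)\asymp t\bar F(t),\qquad h(t)\le C/t\qquad(t\ge 1/2).\tag{3}$$

Since $P(X>0)\,G(t)\le P(X+W>t)\le\bar F(t/2)+G(t/2)$, it follows that

$$w(y)\asymp v(y)=G(d(y))\qquad(y\le b).\tag{4}$$

## 3 Path Sampling on Dyadic Blocks

The function $v$ is Lipschitz, and its score is $(\log v)'(z)=h(d(z))$ almost everywhere. By Fubini's theorem, $w$ is Lipschitz with $w'(u)=Ev'(u+X)$ almost everywhere. Hence

$$\log\frac{w(t)}{w(s)}=\int_s^t\!\!\int K_v(u,dz)\,h(d(z))\,du .$$

For a cell $J=[s,t]$, draw $U$ uniformly from $J$ and then $Y'$ from $K_v(U,\cdot)$. Let $R_J$ be $|J|$ times the average of $m$ independent copies of $h(d(Y'))$. Then $R_J$ is unbiased for $\log(w(t)/w(s))$, and

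$$\operatorname{Var}R_J\le\frac{|J|}{m}\int_J I(u)\,du,\qquad\text{where } I(u)=\int K_v(u,dz)\,h(d(z))^2 .\tag{5}$$

Run $Y$ until time $T$, which Lemma 2 shows to be finite, and let $\mathcal F$ be the $\sigma$-field generated by the path. Choose a grid containing $Y_0,\dots,Y_{T-1}$, and draw the $R_J$ independently given $\mathcal F$. Let $\Gamma_i$ be the closed segment joining $0$ to $Y_i$, and set

$$\log\hat w(Y_i)=\log w(0)+\operatorname{sgn}(Y_i)\sum_{J\subset\Gamma_i}R_J .$$

Define $\hat Z_b$ by substituting $\hat w$ for $w$ in $Z_b$. If $n_J$ is the number of $i<T$ with $J\subset\Gamma_i$, the error is

$$\xi=\log\frac{\hat Z_b}{Z_b}=\sum_J\pm\,n_J\big(R_J-E(R_J\mid\mathcal F)\big).\tag{6}$$

It remains to place the grid. Partition $(-\infty,b]$ into the blocks

$$B_j=\{u:2^j\le d(u)<2^{j+1}\},\qquad j\ge0.$$

Let $N_j$ be the number of $i<T$ for which $\Gamma_i$ meets $B_j$, and put $S=\sum_jN_j$. Counting segment by segment gives

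$$T\le S\le\sum_{i<T}\big(2+|\log_2(d_i/d_0)|\big).\tag{7}$$

Given an integer $\lambda\ge1$, which may depend on the path, **cut each block with $N_j>0$ into $\lambda N_j$ equal parts, and add the points $Y_0,\dots,Y_{T-1}$.** The number $k$ of cells satisfies

$$k\le\lambda S+T\le2\lambda S.\tag{8}$$

The procedure uses $mk$ draws from $K_v$ and as many uniform variates.

## 4 Quantifying the Error and the Cost

**Theorem 1.** *Suppose that $X$ has finite negative mean and a regularly varying right tail of index $-\alpha$, with $\alpha>1$, and that $w(0)$ is known. There is a constant $\kappa$, depending only on $a$ and the law of $X$, such that the following hold for all $b\ge1$ and $m\ge1$.*

*(a) If $\lambda=S$, then $E(\xi^2\mid\mathcal F)\le\kappa/m$ almost surely. For every $\delta>0$ there is $C_\delta$, independent of $b$ and $m$, such that $P(k>C_\delta b^2)\le\delta$.*

*(b) If $\alpha>2$ and $\lambda=\lceil b\rceil$, then $E\xi^2\le\kappa/m$ and $Ek\le\kappa b^2$.*

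*In both cases, for every $\varepsilon>0$,*

$$P\big(|\log(\hat Z_b/Z_b)|\ge\varepsilon\big)\le\frac{\kappa}{m\varepsilon^2}.$$

The last inequality is the conclusion of Blanchet and Liu (2007). Their display absorbs $\varepsilon^{-2}$ into $\kappa$ and contains a misprinted "$-1$".

We begin with the only estimate needed on the score.

**Lemma 1.** *For all $j\ge0$, $\int_{B_j}I(u)\,du\le C2^{-j}$.*

**Proof.** Put $r=2^j$. Since $Gh^2=gh$, we have $w(u)I(u)=E[(gh)(d(u)-X)]$. By Fubini's theorem,

$$\int_{B_j}w(u)I(u)\,du=E\big(h(W);\ r\le X+W<2r\big).$$

On this event, $X>r/2$ or $W\ge r/2$. By (3), the right side is therefore at most

$$C\bar F(r/2)+\frac Cr\,G(r/2)\le\frac Cr\,G(r).$$

By (3) and (4), $w\ge cG(r)$ on $B_j$. ∎

Suppose that the cells meeting the interior of $B_j$ have length at most $\Delta_j$. Each such cell has $n_J\le N_j$. Thus (5), (6) and Lemma 1 give

$$E(\xi^2\mid\mathcal F)=\sum_Jn_J^2\operatorname{Var}(R_J\mid\mathcal F)\le\frac Cm\sum_{j:N_j>0}N_j^2\,\Delta_j\,2^{-j}.\tag{9}$$

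Our grid has $\Delta_j=2^j/(\lambda N_j)$, so

$$E(\xi^2\mid\mathcal F)\le\frac{CS}{\lambda m}.\tag{10}$$

In view of (8) and (10), all that remains is to bound $S$. Put

$$H=\sum_{i<T}\frac1{d_i},\qquad\Lambda=\sum_{i<T}\frac{(Y_i-Y_{i+1})^+}{d_i}.$$

**Lemma 2.** *We have $EH\le C$, $E\Lambda\le C$ and $T\le S\le2d_0He^{2\Lambda}$. In particular, $T<\infty$ almost surely.*

**Proof.** By (3) and (4), the probability of crossing in one step from $y<b$ satisfies

$$K_v\big(y,[b,\infty)\big)\ge\frac{v(b)\bar F(d(y))}{w(y)}\ge\frac{c}{d(y)}.$$

Hence $c\,EH\le\sum_{i\ge0}P(T=i+1)\le1$.

Since $v$ is nondecreasing, the mean downward step from $y<b$ is at most $E(X^-)\,v(y)/w(y)\le C$. Hence $E\Lambda\le C\,EH$.

Finally, $\log(d_{i+1}/d_i)\le(Y_i-Y_{i+1})^+/d_i$ for $i+1<T$. So $x_i=d_i/d_0$ is at most $e^\Lambda$ for all $i<T$, and

$$2+|\log_2x_i|\le2\max(x_i,1/x_i)\le2e^{2\Lambda}/x_i .$$

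Sum over $i<T$ and use (7), which also holds if $T=\infty$. ∎

**Proof of Theorem 1(a).** With $\lambda=S$, (10) is the variance bound. By (8), Lemma 2 and $d_0\le2b$,

$$k\le2S^2\le32\,b^2H^2e^{4\Lambda}.$$

Markov's inequality for $H$ and $\Lambda$ gives the bound on $k$. Chebyshev's inequality gives the last assertion of the theorem. ∎

This proves quadratic complexity for every $\alpha>1$. To bound the expected cost we need the mean of $S$.

**Lemma 3.** *If $\alpha>2$, then $ES\le Cb$.*

**Proof.** Fix $\theta\in(1,\alpha-1)$. Let $\phi(y)=d(y)^\theta$ for $y<b$, and $\phi(y)=0$ otherwise. For $y<b$ and $d=d(y)$,

$$\phi(y)-K_v\phi(y)=\frac{G(d)}{w(y)}\,d^{\theta-1}\psi(d),$$

where

$$\psi(d)=\frac{d\,E\big(G(d-X);\,X\ge d-1\big)}{G(d)}+E\Big(d\big[1-(1-X/d)^\theta\big]\frac{G(d-X)}{G(d)};\ X<d-1\Big).$$

The first term is at least $d\,\bar F(d+|t_0|)/G(d)$, which tends to $\mu(\alpha-1)$ as $d\to\infty$ by (1).

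The integrand in the second term tends to $\theta X$ and is nonnegative when $X\ge0$. When $X<0$, the mean value theorem and (2), with $\eta=\theta-1$, bound it below by

$$-\theta|X|\Big(1+\frac{|X|}d\Big)^{\theta-1}\frac{G(d+|X|)}{G(d)}\ge-C|X|.$$

Thus $\psi\ge-C$ everywhere, and Fatou's lemma gives $\liminf_{d\to\infty}\psi(d)\ge\mu(\alpha-1-\theta)>0$. Together with (4), this yields

$$K_v\phi(y)+c\,d(y)^{\theta-1}\le\phi(y)+C/d(y)\qquad(y<b),$$

where the last term covers the bounded range of $d$ on which $\psi$ may be small or negative.

Evaluate this inequality at $Y_i$ on $\{i<T\}$, take expectations and sum over $i$. The terms $E(\phi(Y_i);\,i<T)$ are finite by induction, and they telescope because $\phi(Y_T)=0$. By Lemma 2,

$$c\,E\sum_{i<T}d_i^{\theta-1}\le d_0^\theta+C\,EH\le Cd_0^\theta .$$

Since $2+|\log_2x|\le C(x^{\theta-1}+1/x)$ for all $x>0$, (7) gives $ES\le C(d_0+d_0EH)\le Cb$. ∎

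**Proof of Theorem 1(b).** Put $\lambda=\lceil b\rceil$ in (8) and (10), take expectations, and apply Lemma 3. Chebyshev's inequality again gives the last assertion. ∎

## 5 Other Grids

**Equal spacing.** Inequality (9) applies to any grid containing the visited points. Suppose that all cells have length at most $\Delta$. We have $N_j\le T$, and the sum of $2^{-j}$ over the blocks met by $\Gamma_i$ is at most $4/\min(d_i,d_0)$. Therefore

$$E(\xi^2\mid\mathcal F)\le\frac{C\Delta T}{m}\Big(H+\frac T{d_0}\Big).$$

For $\alpha>2$, the spacing $\Delta=1/T$ thus gives $E\xi^2\le C/m$, by Lemmas 2 and 3. If $X\ge-\tau$, as in Blanchet and Liu (2007), the visited points lie in $[-\tau T,b)$, and this grid has $O(T(b+T))$ cells.

**Why $S^2$ replaces $T^2$ in Theorem 1(a).** An intermediate step in Blanchet and Liu (2007) asserts that $E(\xi^2\mid\mathcal F)\le\kappa/m$ with $c_1T^2$ cells. No placement of the cells achieves this on almost every path, uniformly in $b$.

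To see this, let $X$ have a regularly varying density $f$ of index $-\alpha-1$. Let $\sigma^2(u)$ be the variance of the score under $K_v(u,\cdot)$, and write $d=d(u)$. Fix a unit interval $A$ on which $h\ge2\gamma$ for some $\gamma>0$. For large $d$, a draw $Y'$ from $K_v(u,\cdot)$ satisfies

$$P\big(d(Y')\in A\big)\ge\frac{cf(d)}{G(d)}\ge\frac c{d^2},\qquad P\big(d\le d(Y')\le2d\big)\ge\frac{P(-d\le X\le0)\,G(2d)}{w(u)}\ge c .$$

The score is at least $2\gamma$ on the first event and, by (3), at most $\gamma$ on the second. Hence $\sigma(u)\ge c/d(u)$ whenever $d(u)\ge d_*$, for some constant $d_*>1$.

Two applications of the Cauchy–Schwarz inequality show that, for any grid with $k$ cells,

$$E(\xi^2\mid\mathcal F)\ge\frac1m\sum_J\Big(n_J\int_J\sigma\Big)^2\ge\frac1{km}\Big(\sum_Jn_J\int_J\sigma\Big)^2 .$$

For large $b$, the event $\{T=2,\ d_*\le d_1\le2d_*\}$ has positive probability. On it, the right side is at least $c(\log b)^2/(km)$, whereas $c_1T^2=4c_1$. So the intermediate assertion fails, although the conclusion drawn from it holds in the form given by Theorem 1.
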